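# Lower Bounds for Hook-Type Preconditioners of Tree-Coupled Saddle-Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hook preconditioner for tree-coupled saddle-point systems makes GMRES terminate in two steps on trees of height one. We ask what can be achieved at height $h$ if its Schur complement blocks may be replaced by other matrices. Consider generic systems with a positive definite Schur complement and one coupling variable per arc. On the complete binary tree, every choice of real symmetric blocks leaves the preconditioned Schur complement with at least $2^{h-1}$ distinct eigenvalues, and we construct blocks leaving at most $2^{h-1}+1$. On suitable other trees of height $h\ge2$, at least $2^{2^{h-2}}$ remain. We also construct nearly singular systems on which worst-case GMRES almost stagnates for essentially this many steps, for all blocks within a prescribed factor of the exact ones. For a special family of systems, an exponential bound on the termination index holds even for complex nonsymmetric blocks.

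## 1 Introduction

Block preconditioners for saddle-point systems
$$
\mathcal K\begin{pmatrix}x\\y\end{pmatrix}=b,\qquad
\mathcal K=\begin{pmatrix}\mathcal B&\mathcal C^T\\ \mathcal C&-\mathcal D\end{pmatrix},\tag{1}
$$
are often derived from ideal versions for which the preconditioned matrix has a minimal polynomial of low degree (see [1]). A block-triangular preconditioner containing the Schur complement $\mathcal S:=\mathcal C\mathcal B^{-1}\mathcal C^T+\mathcal D$ achieves degree two [2, 3]. Exact Schur complements do not guarantee a bounded degree in block-diagonal preconditioners, which led Southworth and Olivier [4] to ask whether other blocks would do better. For systems with many blocks, recent work encloses the eigenvalues obtained from particular choices of blocks [5, 6].

Hansknecht, Heinzelreiter, Pearson, and Potschka [7] study (1) when subsystems are coupled along a directed tree $\mathbb D=(\mathbb V,\mathbb A)$, as in scenario-based control, multiple shooting, and domain decomposition. Here $\mathcal B=\operatorname{blkdiag}(B_i)$ has one symmetric block per vertex and $\mathcal D=\operatorname{blkdiag}(D_k)$ has one per arc. The block row of $\mathcal C$ for $a_k=(i,j)$ maps $x$ to $C_k^+x_i-C_k^-x_j$. Up to a symmetric permutation, their *hook preconditioner* has the form
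$$
\mathcal P_{\mathcal W}=\begin{pmatrix}\mathcal B&0\\ \mathcal C&-\mathcal W\end{pmatrix},\qquad
\mathcal W=\operatorname{blkdiag}(W_i),\tag{2}
$$
where $W_i$ acts on the arcs leaving $i$ and equals a nested Schur complement $\mathcal S_{\le i}$. One application needs one solve with each $B_i$, and these solves are independent. GMRES terminates in two steps at height one [7, Cor. 3.2]. For deeper trees the hook performs poorly in their experiments, while their exact recursive variant needs $\Theta(2^{\operatorname{depth}(i)})$ solves with $B_i$. We call every invertible matrix (2) a *hook-type preconditioner* and ask whether better blocks $W_i$ can avoid this exponential cost.

This is a multiplicative inverse eigenvalue problem [8] in which multiplicities matter. For symmetric matrices whose graph is a tree, the number of distinct eigenvalues exceeds the diameter [9], and further results on multiplicities are given in [10, 11]. The diameter argument gives at most $2h-1$ in our setting. In fact, no bound based on the sparsity pattern alone can exceed $\mathcal O(h^2)$ on the complete binary tree (Section 3.3). We know of no earlier superpolynomial bound that covers all choices of blocks.

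In this paper we prove such bounds. Throughout, $\mathcal S$ is positive definite and the arithmetic is exact. For one coupling variable per arc, the results are as follows.

1. Let $\mathbb D$ have $M$ arcs, and let vertex $i$ have $r_i$ children. For generic $\mathcal S$ and every invertible real symmetric $\mathcal W$, the matrix $\mathcal W^{-1}\mathcal S$ has at least
$$q_0=\tfrac12\Big(M+1-\sum_i\tbinom{r_i}{2}\Big)$$
distinct eigenvalues (Theorem 3.2, which also treats larger interfaces).
2. On complete binary trees, $q_0=2^{h-1}$, and this is sharp to within one (Theorem 3.3). On other trees $q_0$ is doubly exponential in $h$ (Corollary 3.4).
3. Fix a tolerance, and a factor by which positive definite blocks may deviate from $\mathcal S_{\le i}$. For $h\ge2$ there is a system on which, for all such blocks, worst-case GMRES needs at least $q_0-1$ steps to reach the tolerance (Theorem 4.1).
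4. For certain systems of height $h\ge3$, the minimal polynomial has degree greater than $2^h/24$ for all complex blocks, symmetric or not (Theorem 5.1).

The counting principle behind these results is adapted from bounds on secant lines in algebraic geometry [12, 13, 14]. We prove the version that we need directly.

### 1.1 Notation and Definitions

The tree has root $R$, height $h$, and arcs $a_1,\dots,a_M$ directed away from $R$. We write $\delta^+(i)$ for the arcs leaving $i$, $\delta(i)$ for all arcs incident to $i$, and $\mathbb A_{\le i}$ for the arcs of the subtree rooted at $i$. The inner vertices, those with $r_i=|\delta^+(i)|>0$, form the set $\mathbb V^\circ$ of size $N^\circ$. Every arc carries $l$ coupling variables.

A symmetric matrix of order $lM$ is *admissible* if its $l\times l$ block $(k,k')$ vanishes whenever $a_k$ and $a_{k'}$ share no vertex. Thus $\mathcal S$ is admissible. The matrix $\mathcal S_{\le i}$ is obtained from the principal submatrix of $\mathcal S$ on $\mathbb A_{\le i}$ by eliminating all arcs outside $\delta^+(i)$. This agrees with [7] by the quotient property of Schur complements.

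Let $\mathbb B$ be the space of real symmetric matrices $\mathcal Z=\operatorname{blkdiag}(Z_i)_{i\in\mathbb V^\circ}$, where $Z_i$ acts on $\delta^+(i)$. Its dimension is
$$\nu:=\sum_{i\in\mathbb V^\circ}\binom{lr_i+1}{2}.$$
The *entries* of an admissible matrix or an element of $\mathbb B$ are those on or above the diagonal that are not forced to vanish.

### 1.2 Assumptions

**Assumption 1.** The matrix $\mathcal B$ is invertible and $\mathcal S$ is positive definite.

This is the standing assumption of [7]. To construct examples satisfying it, we only need to specify $\mathcal S$.

**Lemma 1.1.** *Every positive definite admissible matrix $\mathcal S$ is the Schur complement of a system (1) in which all $B_i$ are positive definite, $\mathcal D=0$, and the rows of $C_k^\pm$ are signed coordinate vectors.*

*Proof.* Choose $\epsilon>0$ such that $\mathcal S-2\epsilon I$ is positive definite, and compute its Cholesky factorization with the deepest arcs first. When $(i,j)$ is eliminated, the arcs leaving $j$ have already been removed. The resulting columns are therefore supported on $\delta(i)$, and the remaining matrix stays admissible. Hence $\mathcal S-2\epsilon I=\sum_iG_i$, where $G_i$ is positive semidefinite and supported on $\delta(i)$.

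Let $x_i$ have one subvector for each arc in $\delta(i)$, let $C_k^+$ and $-C_k^-$ select the subvectors belonging to $a_k$, and put $B_i=(G_i+\epsilon I)^{-1}$ on $\delta(i)$. Since each arc has two ends, $\mathcal C\mathcal B^{-1}\mathcal C^T=\mathcal S$. ∎

We call $\mathcal S$ *generic* if it satisfies the following condition.

**Assumption 2.** The entries of $\mathcal S$ are algebraically independent over $\mathbb Q$.

This excludes only a null set of admissible matrices. Suppose that the stacked coupling matrices at each vertex have full row rank. Then $(B_i^{-1})_i\mapsto\mathcal S$ is an affine map onto the admissible matrices, so Assumption 2 holds for almost all choices of the $B_i$.

## 2 Hook-Type Preconditioners

### 2.1 The Preconditioned Matrix

Block multiplication gives
$$
\mathcal P_{\mathcal W}^{-1}\mathcal K=\begin{pmatrix}I&\mathcal B^{-1}\mathcal C^T\\0&\mathcal W^{-1}\mathcal S\end{pmatrix}.\tag{3}
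$$
This matrix is similar to $\mathcal K\mathcal P_{\mathcal W}^{-1}$ and is the transpose of $\mathcal K\mathcal P_{\mathcal W}^{-T}$. Our results hold for GMRES applied to any of the three, starting from zero.

Let $q(\mathcal W)$ be the degree of the minimal polynomial of $\mathcal W^{-1}\mathcal S$. The minimal polynomial of (3) then has degree $q(\mathcal W)$ or $q(\mathcal W)+1$. For almost every right-hand side, that degree is the number of steps GMRES needs to terminate.

For $\mathcal W\in\mathbb B$, the matrix $\mathcal S^{-1/2}\mathcal W\mathcal S^{-1/2}$ is symmetric. Hence the roots $\mu$ of $\det(\mathcal S-\lambda\mathcal W)$ are real and
$$
\sum_\mu\dim\ker(\mathcal S-\mu\mathcal W)=\operatorname{rank}\mathcal W.\tag{4}
$$
Moreover, $q(\mathcal W)$ is the number of distinct roots. We use this as the definition of $q(\mathcal W)$ for singular $\mathcal W\in\mathbb B$.

Let $\mathcal E$ have identity blocks in positions $(k,k')$ and $(k',k)$ whenever $a_{k'}$ leaves the head of $a_k$, and zeros elsewhere. We call $\mathcal S$ *normalized* if $\mathcal S=\mathcal A+\mathcal E$, where $\mathcal A\in\mathbb B$ has algebraically independent entries.

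**Lemma 2.1.** *Under Assumption 2, there is an invertible $\mathcal G=\operatorname{blkdiag}(G_1,\dots,G_M)$ with $l\times l$ blocks such that $\mathcal G^T\mathcal S\mathcal G$ is normalized.*

*Proof.* Put $G_k=I$ on $\delta^+(R)$. Moving towards the leaves, put $G_{k'}=(G_k^T\mathcal S_{kk'})^{-1}$ whenever $a_{k'}$ leaves the head of $a_k$. These inverses exist by Assumption 2, and $\mathcal G^T\mathcal S\mathcal G=\mathcal A+\mathcal E$ with $\mathcal A\in\mathbb B$.

Let $\mathbb F$ be the field generated by the blocks $\mathcal S_{kk'}$ just used. The other $\nu$ entries of $\mathcal S$ are algebraically independent over $\mathbb F$. The entries of $\mathcal A$ are their image under an invertible $\mathbb F$-linear map, so they are independent too. ∎

The substitution $\mathcal W\mapsto\mathcal G^T\mathcal W\mathcal G$ is a bijection of $\mathbb B$ that preserves ranks and the roots in (4). We may therefore replace a generic $\mathcal S$ by a normalized one.

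### 2.2 A Counting Argument

A multiple eigenvalue $\mu$ imposes equations on $\mathcal A-\mu\mathcal W$. Comparing their total number with $\nu$ proves nothing by itself, because equations belonging to different eigenvalues could be dependent. The next lemma justifies the comparison for normalized systems. Define
$$\Delta(\mathcal Z):=\nu-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\text{entries of }\mathcal Z),$$
which is the codimension of the smallest variety over $\mathbb Q$ containing $\mathcal Z\in\mathbb B$.

Given algebraically independent numbers $\alpha_1,\dots,\alpha_\nu$, there are derivations $\partial_1,\dots,\partial_\nu$ of $\mathbb C$ with $\partial_s\alpha_t=\delta_{st}$. To obtain them, complete the $\alpha_s$ to a transcendence basis and extend the partial derivatives to the algebraic closure [15, Ch. VIII, §5]. We write $\nabla z=(\partial_1z,\dots,\partial_\nu z)$.

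If $z$ is algebraic over $\mathbb Q(z_1,\dots,z_m)$, differentiating its minimal polynomial shows that $\nabla z$ lies in the span of the $\nabla z_j$. Thus the gradients of a family of numbers span a space of dimension at most its transcendence degree.

**Lemma 2.2.** *Let $\mathcal A\in\mathbb B$ have algebraically independent entries and let $0\ne\mathcal W\in\mathbb B$. For every finite set $\Sigma\subset\mathbb R$,*
$$\sum_{\mu\in\Sigma}\big(\Delta(\mathcal A-\mu\mathcal W)-1\big)\le\nu-1.$$

*Proof.* Let $\alpha_s$ and $w_s$ be the entries of $\mathcal A$ and $\mathcal W$. After rescaling $\mathcal W$ and $\Sigma$, some $w_s$ equals one. The $\nu\times\nu$ matrix $T$ with rows $\nabla w_s$ then has a zero row. Hence
$$J(\lambda):=\det(I-\lambda T)$$
has degree at most $\nu-1$, and $J(0)=1$.

The gradients of the numbers $\alpha_s-\mu w_s$ are the rows of $I-\mu T-w\nabla\mu$, where $w=(w_s)_s$ is a column vector. This matrix has rank at most $\nu-\Delta(\mathcal A-\mu\mathcal W)$. Since $w\nabla\mu$ has rank at most one, $I-\mu T$ has nullity at least $\Delta(\mathcal A-\mu\mathcal W)-1$. The polynomial $J$ vanishes at $\mu$ to at least this order. Summing over $\Sigma$ proves the claim. ∎

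This is an elementary relative of the bounds of Mather [12] and Ran [13] on how often a line through a general point meets a variety. It allows $\mathcal W$ to depend on the entire system in an arbitrary way.

## 3 Symmetric Blocks

### 3.1 Multiple Eigenvalues

We next count the equations imposed by a kernel of given dimension. The mechanism is familiar from scalar matrices on trees [16]: multiple eigenvalues come from eigenvectors confined to subtrees.

**Lemma 3.1.** *For every $\mathcal Z\in\mathbb B$ there are integers $c_i,\tau_i\ge0$, $i\in\mathbb V^\circ$, such that $\sum_ic_i=\dim\ker(\mathcal Z+\mathcal E)$ and*
$$
\Delta(\mathcal Z)\ge\binom{c_R+1}{2}+\sum_{i\in\mathbb V^\circ\setminus\{R\}}\left[\binom{c_i+1}{2}+c_i(l-\tau_i)+r_i\binom{\tau_i+1}{2}\right].\tag{5}
$$

*Proof.* Let $Y_i$ be the principal submatrix of $\mathcal Z+\mathcal E$ on $\mathbb A_{\le i}$. For $i\ne R$, let $\sigma_i$ map a vector on $\mathbb A_{\le i}$ to the sum in $\mathbb R^l$ of its parts on the arcs of $\delta^+(i)$. Put $\sigma_R=0$ and
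$$U_i:=\ker Y_i\cap\ker\sigma_i,\qquad L_i:=\sigma_i(\ker Y_i),\qquad t_i:=\dim L_i.$$
At a leaf, $Y_i$ is empty and both spaces are zero.

*The kernel.* Fix an inner vertex $i$ and let $j$ range over its children. Split a vector on $\mathbb A_{\le i}$ into $w=(w_j)_j$ on $\delta^+(i)$ and $v_j$ on $\mathbb A_{\le j}$. It lies in $\ker Y_i$ iff
$$Y_jv_j+\sigma_j^Tw_j=0\ \text{ for all }j,\qquad Z_iw+(\sigma_jv_j)_j=0.$$
The first equations are solvable iff $w\in X_i:=\bigoplus_jL_j^\perp$. In that case $\sigma_jv_j$ ranges over $-\sigma_jY_j^\dagger\sigma_j^Tw_j+L_j$, where $\dagger$ denotes the pseudoinverse.

Let $F_i$ be the restriction to $X_i$ of the bilinear form with matrix
$$Z_i-\operatorname{blkdiag}(\sigma_jY_j^\dagger\sigma_j^T).$$
Then $w$ extends to a vector in $\ker Y_i$ iff it belongs to the radical
$$Q_i:=\{w\in X_i:F_i(w,X_i)=0\}.$$
The extension is unique up to $\bigoplus_jU_j$.

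The map $\sigma_i$ depends only on $w$, so we can set $c_i:=\dim(Q_i\cap\ker\sigma_i)$. It follows that
$$\dim Q_i=c_i+t_i,\qquad \dim U_i=c_i+\sum_j\dim U_j.$$
Since $U_R=\ker(\mathcal Z+\mathcal E)$, the $c_i$ have the required sum.

*The equations at one vertex.* Write $c=c_i$, $t=t_i$, $n=\dim X_i$, and $\rho_i=\dim\sigma_i(X_i)$. Let $\mathbb F_i$ be the field generated by the entries of the $Y_j$. Both $X_i$ and the matrices $Y_j^\dagger$ are defined over $\mathbb F_i$.

The space $Q_i\cap\ker\sigma_i$ is a $c$-dimensional subspace of $X_i\cap\ker\sigma_i$. Using an echelon basis, it can be described over $\mathbb F_i$ by at most $c(n-\rho_i-c)$ numbers. At most $t(n-c-t)$ further numbers describe $Q_i$ modulo this subspace.

After these numbers are adjoined, $F_i(Q_i,X_i)=0$ is a system of $(c+t)n-\binom{c+t}2$ independent affine equations for $Z_i$. Indeed, $Z_i\mapsto F_i$ is an affine map onto the symmetric forms on $X_i$. The transcendence degree of the entries of $Z_i$ over $\mathbb F_i$ therefore falls short of their number by at least
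$$
(c+t)n-\binom{c+t}{2}-c(n-\rho_i-c)-t(n-c-t)
=\binom{c+1}{2}+c\rho_i+\binom{t+1}{2}.
$$

*Summation.* Adjoining the blocks $Z_i$ from the leaves to the root shows that $\Delta(\mathcal Z)$ is at least the sum of these quantities. Let $\tau_i$ be the minimum of $t_j$ over the children of $i$. For $i\ne R$ we have $\sigma_i(X_i)\supseteq L_j^\perp$ for each child, so $\rho_i\ge l-\tau_i$. Assigning each term $\binom{t_j+1}2$ to the parent of $j$ gives (5). ∎

### 3.2 The Lower Bound

Define
$$
q_0:=\frac{l(l+1)M-\nu+1}{\binom{l+1}{2}+1}.\tag{6}
$$
For $l=1$ we have $\nu=M+\sum_i\binom{r_i}2$, so (6) is the expression given in the introduction.

**Theorem 3.2.** *Let $\mathcal S$ be positive definite and either generic or normalized, and let $\mathcal W\in\mathbb B$.*

1. *If $\mathcal W$ is invertible, then $q(\mathcal W)\ge q_0$. If $\mathcal W\ne0$ has nullity one, then $q(\mathcal W)\ge q_0-1$.*
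2. *If $\mathcal W$ is invertible and every inner vertex has two children, then also $q(\mathcal W)\ge\sqrt{N^\circ/2}$, for every $l$.*

*Proof.* By Lemma 2.1 we may assume that $\mathcal S=\mathcal A+\mathcal E$ is normalized. Write $q=q(\mathcal W)$. For each root $\mu$ in (4), apply Lemma 3.1 to $\mathcal A-\mu\mathcal W$. This gives integers $c_{i,\mu}$ with sum $m_\mu:=\dim\ker(\mathcal S-\mu\mathcal W)$.

1. For integers $c,\tau\ge0$,
$$
\binom{c+1}{2}+c(l-\tau)+\binom{\tau+1}{2}
=(l+1)c+\frac{(c-\tau)(c-\tau-1)}2\ge(l+1)c.
$$
Apply this to each bracket in (5), and with $\tau=l$ to the root term. We obtain
$$\Delta(\mathcal A-\mu\mathcal W)\ge(l+1)m_\mu-\binom{l+1}{2}.$$
Lemma 2.2 and (4) now yield
$$(l+1)\operatorname{rank}\mathcal W-q\left(\binom{l+1}{2}+1\right)\le\nu-1.$$
Both claims follow, the second because $l+1\le\binom{l+1}2+1$.

2. For $r_i=2$, the bracket in (5) equals
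$$(l+\tfrac12)c_i+\tfrac14c_i^2+(\tfrac12c_i-\tau_i)^2+\tau_i.$$
The root term is at least $(l+\frac12)c_R+\frac14c_R^2-l^2$. Hence
$$\Delta(\mathcal A-\mu\mathcal W)\ge(l+\tfrac12)m_\mu+\tfrac14\sum_ic_{i,\mu}^2-l^2.$$
The $qN^\circ$ numbers $c_{i,\mu}$ sum to $2lN^\circ$, and $\nu=(l+\frac12)\,2lN^\circ$. Lemma 2.2 and the Cauchy–Schwarz inequality give $l^2N^\circ/q\le q(l^2+1)$. Thus $q^2\ge N^\circ/2$. ∎

Suppose that $l=1$. If each vertex has at most two children, then $q_0=(N^\circ+1)/2$. For scenario trees with a fixed branching part followed by increasingly long paths, $q_0=(\frac12-o(1))M$. Since $q(\mathcal W)\le M$ always holds, optimizing symmetric blocks on such trees can asymptotically at most halve the generic termination index.

### 3.3 Complete Binary Trees

The complete binary tree has $N^\circ=2^h-1$ and $M=2N^\circ$. Some restriction on the data is necessary for an exponential bound. If $l=1$ and $\mathcal S$ is invariant under the automorphisms of the tree, the usual splitting into symmetric and antisymmetric vectors reduces $\mathcal S$ to copies of $h+1$ matrices of order at most $h$. In that case $q(I)\in\mathcal O(h^2)$. For generic data we can determine the optimum to within one.

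**Theorem 3.3.** *Let $\mathbb D$ be the complete binary tree of height $h\ge2$, let $l=1$, and let Assumptions 1 and 2 hold. Then*
$$2^{h-1}\le\min_{\mathcal W\in\mathbb B\text{ invertible}}q(\mathcal W)\le2^{h-1}+1.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound, let $\mathcal S=\mathcal A+\mathcal E$ be normalized and put $u=(1,1)^T$.

If vertex $i$ has height at least two and children $j_1,j_2$, write
$$A_i=\operatorname{diag}(\alpha_{j_1},\alpha_{j_2})+\beta_iuu^T.$$
If $i$ has height one, put $\beta_i=1/(u^TA_i^{-1}u)$, so that $A_i-\beta_iuu^T$ has rank one. Let $\mathcal A'\in\mathbb B$ consist of these $2^{h-1}$ rank-one blocks, the root block $\beta_Ruu^T$, and zero blocks elsewhere. Then $\operatorname{rank}\mathcal A'\le2^{h-1}+1$.

Let $y_{k_i}$ be the variable on the arc entering $i$, and let $s_i$ be the sum of the variables on $\delta^+(i)$. Summing over inner vertices, we have
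$$y^T\mathcal Sy=\sum_{i\ne R}\big(\alpha_iy_{k_i}^2+2y_{k_i}s_i+\beta_is_i^2\big)+y^T\mathcal A'y.$$
We seek $\mathcal W\in\mathbb B$ of the form
$$y^T\mathcal Wy=\sum_{i\ne R}\big(\xi_iy_{k_i}^2+\eta_is_i^2\big)+y^T\mathcal A'y.$$

The numbers $\alpha_i,\beta_i$ are algebraically independent, so $\beta_i\ne0$ and $\gamma_i:=\alpha_i\beta_i-1\ne0$. Consider the equations
$$\beta_i\xi_i+\alpha_i\eta_i=\gamma_i(1+\theta),\qquad \xi_i\eta_i=\gamma_i\theta.$$
At $\theta=0$ they have the solution $(\gamma_i/\beta_i,0)$, with Jacobian determinant $\gamma_i$. For small $\theta>0$ they therefore have nearby real solutions, and these have $\eta_i\ne0$.

The resulting $\mathcal W$ is invertible for small $\theta>0$:

- At height one, $\det W_i=(\eta_i/\beta_i)\det A_i\ne0$.
- At every other inner vertex $i\ne R$, the block $W_i$ tends to an invertible diagonal matrix as $\theta\to0$.
- At the root, $\det W_R=\xi_{j_1}\xi_{j_2}+\beta_R(\xi_{j_1}+\xi_{j_2})$. Its limit is nonzero because $\beta_R$ is transcendental over the field generated by the nonzero limits of $\xi_{j_1}$ and $\xi_{j_2}$.

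In $y^T(\mathcal S-\lambda\mathcal W)y$, the binary form belonging to $i\ne R$ has determinant
$$(\alpha_i-\lambda\xi_i)(\beta_i-\lambda\eta_i)-1=\gamma_i(1-\lambda)(1-\theta\lambda).$$
It has rank one at $\lambda=1$ and at $\lambda=1/\theta$. Consequently,
$$\operatorname{rank}(\mathcal S-\mathcal W)\le N^\circ-1,\qquad
\operatorname{rank}(\mathcal S-\theta^{-1}\mathcal W)\le N^\circ+2^{h-1}.$$
The eigenvalues $1$ and $1/\theta$ thus have total multiplicity at least $2N^\circ+1-2^{h-1}$. At most $2^{h-1}-1$ eigenvalues remain. ∎

### 3.4 Complexity

Allowing the number of children to grow towards the root gives a much larger bound.

**Corollary 3.4.** *For every $h\ge2$ there is a tree $\mathbb D_h$ of height $h$ such that, for $l=1$ and under Assumptions 1 and 2, every invertible $\mathcal W\in\mathbb B$ satisfies*
$$q(\mathcal W)\ge q_0\ge2^{2^{h-2}}.$$

*Proof.* Let $g_h$ denote the value of $M-\sum_i\binom{r_i}2$ for $\mathbb D_h$. Start with a single vertex $\mathbb D_0$, so that $g_0=0$. Form $\mathbb D_{h+1}$ by joining a new root to $g_h+1$ copies of $\mathbb D_h$. Then
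$$g_{h+1}=(g_h+1)^2-\binom{g_h+1}{2}=\binom{g_h+2}{2}.$$
The quantity $q_0=(g_h+1)/2$ equals $2$ at $h=2$ and is at least squared at each step. ∎

As in [7], we measure work by the number of solves with each $B_i$. A hook-type iteration uses one such solve. Once the Schur complements are available, the recursive direct method of [7] uses at most $2^h$, by the proof of its Lemma 2.1. Table 1 compares these counts.

| Height $h$ | 3 | 4 | 5 | 6 |
|---|---:|---:|---:|---:|
| Direct method of [7], at most | 8 | 16 | 32 | 64 |
| Hook-type GMRES, complete binary tree, at least | 4 | 8 | 16 | 32 |
| Hook-type GMRES on $\mathbb D_h$, at least | 6 | 34 | 1140 | 1299031 |

*Table 1: Solves with each $B_i$ needed for an exact solution, for $l=1$, generic positive definite $\mathcal S$, real symmetric blocks, and almost every right-hand side.*

On complete binary trees, optimizing symmetric blocks can therefore reduce the largest number of solves per vertex by at most a factor of two. On $\mathbb D_h$ even the best such blocks are far more expensive than the direct method. These bounds concern the class (2). They do not apply to methods that factorize $\mathcal S$ and sweep through its levels sequentially.

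## 4 Stagnation

A minimal polynomial of high degree does not by itself imply slow convergence to a fixed tolerance [17]. We now show that the obstruction of Theorem 3.2 does cause stagnation on nearly singular systems. We consider blocks satisfying
$$
\kappa^{-1}\mathcal S_{\le i}\preceq W_i\preceq\kappa\,\mathcal S_{\le i}\qquad\text{for all }i\in\mathbb V^\circ.\tag{7}
$$
The hook preconditioner is the case $\kappa=1$.

**Theorem 4.1.** *Let $\mathbb D$ have height at least two. Fix $l\ge1$, $\kappa\ge1$, $\varepsilon\in(0,1)$, and an integer $0\le d<q_0-1$. There is a system on $\mathbb D$ satisfying Assumption 1 such that, for every $\mathcal W\in\mathbb B$ satisfying (7), some nonzero right-hand side gives GMRES residuals with*
$$\|r^{(d)}\|_2\ge(1-\varepsilon)\|r^{(0)}\|_2.$$

*Proof.* Take a normalized positive definite matrix $\mathcal A+\mathcal E$, for instance a diagonally dominant one. Let $a_k=(R,j)$ have an inner vertex as its head, and let $e$ be a coordinate vector belonging to $a_k$. Define
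$$
\phi:=(\mathcal A+\mathcal E)^{-1}e,\qquad
\mathcal A_0:=\mathcal A-\frac{ee^T}{e^T\phi},\qquad
\mathcal S_\omega:=\mathcal A_0+\mathcal E+\omega ee^T.
$$
Then $e^T\phi>0$, and $\mathcal S_0$ is positive semidefinite with kernel spanned by $\phi$. For $\omega>0$, the matrix $\mathcal S_\omega$ is positive definite and defines a system by Lemma 1.1.

Suppose that none of these systems has the claimed property. Choose $\omega_n\to0$ and matrices $\mathcal W_n$ satisfying (7) for which the inequality fails for every nonzero right-hand side.

*The limit.* The nested Schur complements of $\mathcal S_\omega$ form a block-diagonal matrix $\widehat{\mathcal S}+\omega ee^T$. Only the root block of $\mathcal A$ was changed, so $\widehat{\mathcal S}$ is positive semidefinite with a one-dimensional kernel supported on $\delta^+(R)$. By (7), a subsequence of $\mathcal W_n$ converges to a positive semidefinite $\mathcal W_0$ with this same kernel.

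The vector $\phi$ is not supported on $\delta^+(R)$. Otherwise, the part of $\mathcal S_0\phi$ on an arc leaving $j$ would equal the nonzero part of $\phi$ on $a_k$. Hence $\mathcal S_0+s\mathcal W_0$ is positive definite for all $s>0$.

*Restoring independence.* Choose $s>0$ transcendental over the field generated by the entries of $\mathcal A_0$ and $\mathcal W_0$. We claim that $\mathcal S_0+s\mathcal W_0$ is normalized.

If not, some irreducible polynomial $f$ over $\mathbb Q$ vanishes at $\mathcal A_0+s\mathcal W_0$. By the choice of $s$, it vanishes on the whole line in direction $\mathcal W_0$, and so at $\mathcal A_0$. The matrix $\mathcal A_0$ has $\nu-1$ algebraically independent entries. The prime ideal of polynomials vanishing at $\mathcal A_0$ therefore has height one and is generated by $f$. It contains $\mathcal Z\mapsto\det(\mathcal Z+\mathcal E)$. This forces $\det(\mathcal S_0+s\mathcal W_0)=0$, a contradiction.

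Theorem 3.2 now applies to $\mathcal S_0+s\mathcal W_0$ and $\mathcal W_0$. After a shift by $s$, it shows that the nonzero polynomial $\det(\mathcal S_0-\lambda\mathcal W_0)$ has at least $d+1$ distinct roots. We choose $\mu_0=0,\mu_1,\dots,\mu_d$ among them. By continuity of roots and (3), the preconditioned matrices $X_n$ have real eigenvalues $\mu_{m,n}\to\mu_m$ for $m=0,\dots,d$.

*The residual.* Let $v_{m,n}$ be corresponding real unit left eigenvectors. There are $c>0$, independent of $n$, and unit vectors $r_n^{(0)}$ with
$$v_{0,n}^Tr_n^{(0)}\ge1-\varepsilon/2,\qquad |v_{m,n}^Tr_n^{(0)}|\ge c\quad(m=0,\dots,d).$$
Indeed, the first condition defines a spherical cap of fixed positive measure, while the $d+1$ excluded strips have arbitrarily small measure for small $c$.

Choose right-hand sides with these initial residuals. Then $r_n^{(d)}=p_n(X_n)r_n^{(0)}$, where $\deg p_n\le d$ and $p_n(0)=1$. Since $\|r_n^{(d)}\|_2\le1$, we have $|p_n(\mu_{m,n})|\le1/c$. These $d+1$ nodes have distinct limits, so Lagrange interpolation bounds the coefficients of $p_n$ uniformly for large $n$. It follows that $p_n(\mu_{0,n})\to1$. For large $n$,
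$$\|r_n^{(d)}\|_2\ge|p_n(\mu_{0,n})|(1-\varepsilon/2)\ge1-\varepsilon,$$
contradicting the choice of $\mathcal W_n$. ∎

For $l=1$ we may take $d=2^{h-1}-2$ on the complete binary tree and $d=2^{2^{h-2}}-2$ on $\mathbb D_h$. The system depends on $\kappa$ and $\varepsilon$, and the proof gives no bound on its condition number.

## 5 Nonsymmetric Blocks

GMRES does not require $\mathcal W$ to be symmetric. Without symmetry, counting eigenvalues is insufficient: if all principal minors of a matrix are nonzero, a complex diagonal multiplier can give it any prescribed spectrum [8]. We therefore refine the argument of Lemma 2.2 to account for Jordan blocks.

**Theorem 5.1.** *Let $l=1$, suppose that every vertex has at most two children, and let $N_2$ vertices have exactly two. There is a system satisfying Assumption 1 for which every invertible complex $\mathcal W=\operatorname{blkdiag}(W_i)$ satisfies*
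$$q(\mathcal W)\ge\frac{M-4N_2}{3}.$$

*Proof.* *The system.* Designate one outgoing arc of each inner vertex as its first arc. For an arc $k$, let $k'$ be the first arc leaving its head. If $k$ is a first arc, let $k''$ be the other arc with the same tail. Terms involving nonexistent arcs are omitted below. Making $k'$ and $k''$ the children of $k$ defines an auxiliary tree on the arcs. We give index $1$ to its root, the first arc of $R$.

Let $\mathcal E'$ have ones in positions $(k,k')$ and $(k',k)$, and zeros elsewhere. Let $\mathcal A$ have the block structure of $\mathcal W$, with diagonal entries in $(3,4)$ and the other entries of its blocks in $(0,1)$. Choose all $M+2N_2$ of these entries algebraically independent.

The graph of $\mathcal A+\mathcal E'$ is the auxiliary tree, and opposite entries have positive products. It is therefore diagonally similar to a symmetric matrix $\mathcal S$, whose off-diagonal entries are the geometric means of these pairs. This matrix is admissible and strictly diagonally dominant, so Lemma 1.1 applies. Diagonal similarity preserves the class of matrices $\mathcal W$, and we may work with $\mathcal A+\mathcal E'$.

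Take $\nabla$ with respect to all $M+2N_2$ entries of $\mathcal A$, and extend it to $\mathbb C(\lambda)$ by $\nabla\lambda=0$. Let $z_s$ be the corresponding entries of $\mathcal A-\lambda\mathcal W$. As in Lemma 2.2, $J:=\det(\nabla z_s)_s$ is a polynomial with
$$J(0)=1,\qquad\deg J\le M+2N_2.$$
Elimination along the auxiliary tree gives the pivots
$$p_k=z_{kk}-\frac1{p_{k'}}-\frac{e_k}{p_{k''}},\qquad e_k:=z_{kk''}z_{k''k}.$$
They are positive at $\lambda=0$, and their product is $\chi:=\det(\mathcal A+\mathcal E'-\lambda\mathcal W)$.

*Orders of vanishing.* Fix a root $\mu$ of $\chi$, and let $\operatorname{ord}$ denote the order of a rational function at $\mu$. Order the $z_s$, and suppose that each $f_s$ is $z_s$ plus a rational expression over $\mathbb Q$ in earlier entries. Then $\det(\nabla f_s)_s=J$, and in particular no $f_s$ is zero.

If $f=(\lambda-\mu)^mg$ with $\operatorname{ord}g=0$, then
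$$\frac{\nabla f}{f}=\frac{\nabla g}{g}-\frac{m\nabla\mu}{\lambda-\mu}.$$
The first term has no pole at $\mu$, and the second is always a multiple of the same row vector. Multilinearity of the determinant gives
$$\operatorname{ord}J\ge\sum_s\operatorname{ord}f_s-1.\tag{8}$$

*The choice of $f_s$.* Put the off-diagonal entries first and leave them unchanged. Order the diagonal entries recursively, with the auxiliary subtree of $k'$ first, then that of $k''$, and then $k$.

Write $o_k=\operatorname{ord}p_k$ and $o_k^\pm=\max(\pm o_k,0)$. For $z_{kk}$, take $f_k=p_k$ if $o_k>0$ and $f_k=z_{kk}$ otherwise. Thus $\operatorname{ord}f_k\ge o_k^+$.

We make one modification. Let $\pi_k'$ and $\pi_k''$ be the pole orders of $1/p_{k'}$ and $e_k/p_{k''}$, taken as zero if the term is absent or has no pole. If $\pi_k'=\pi_k''>0$, then $o_{k'}=\pi_k'$ and $o_{k''}>0$, and we instead use
$$f_{k''}:=p_{k''}+e_kp_{k'}=p_{k'}p_{k''}(z_{kk}-p_k).$$
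This respects the ordering and has order at least $o_{k''}^++\gamma_k$, where $\gamma_k:=\pi_k'-o_k^-$. In all other cases put $\gamma_k=0$.

Poles of unequal order cannot cancel, so $\gamma_k+o_k^-\ge\max(\pi_k',\pi_k'')$ in every case. Also $o_{k'}^+=\pi_k'$ and $o_{k''}^+\le\pi_k''+\operatorname{ord}e_k$. Hence
$$\operatorname{ord}e_k+\gamma_k+o_k^-\ge\tfrac12(o_{k'}^++o_{k''}^+).$$
Every arc other than $1$ has exactly one parent in the auxiliary tree. Summing over $k$ therefore gives
$$
\begin{aligned}
\sum_s\operatorname{ord}f_s
&\ge\sum_k(o_k^++\operatorname{ord}e_k+\gamma_k)\\
&\ge\tfrac32\sum_ko_k^+-\sum_ko_k^--\tfrac12o_1^+
\ \ge\ \tfrac32\operatorname{ord}\chi-\tfrac12o_1^+.
\end{aligned}
$$

*The minimal polynomial.* Let $d_\mu\ge1$ be the multiplicity of $\mu$ in the minimal polynomial of $X:=\mathcal W^{-1}(\mathcal A+\mathcal E')$. The function $1/p_1$ is the $(1,1)$ entry of $(X-\lambda I)^{-1}\mathcal W^{-1}$, so $o_1^+\le d_\mu$. By (8),
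$$\operatorname{ord}J\ge\tfrac32\operatorname{ord}\chi-\tfrac12d_\mu-1\ge\tfrac32(\operatorname{ord}\chi-d_\mu).$$
Summing over the roots of $\chi$ yields $M+2N_2\ge\frac32(M-q(\mathcal W))$, which is the claim. ∎

For $h\ge3$, append a path of three arcs to each leaf of the complete binary tree of height $h-3$. Then $N_2=2^{h-3}-1$ and $M=5N_2+3$. Theorem 5.1 gives $q(\mathcal W)>2^h/24$.

## 6 Conclusion

Replacing the Schur complement blocks of the hook preconditioner cannot turn its two-step property into a termination bound that is polynomial in the height. For real symmetric blocks and generic positive definite Schur complements with one variable per arc, we determined the optimal number of distinct eigenvalues on complete binary trees to within one, and showed that it can be doubly exponential on other trees. The same obstruction causes stagnation on nearly singular systems when the blocks lie within a fixed factor of the exact ones.

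Several questions remain. The bound (6) gives no information for complete trees with three or more children per inner vertex. Theorem 5.1 uses a special sparsity pattern, and we have not extended it to generic systems. Finally, it would be useful to know how ill-conditioned the systems of Theorem 4.1 must be.
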